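# Optimal Communication and Local Computation for Regularized Federated Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated meta-learning with proximal adaptation minimizes an average of $N$ Moreau envelopes of $\rho$-smooth nonconvex losses, plus a convex regularizer on a gating module. For a proximal weight $\lambda>\rho$, the convergence theorem of MetaGater gives $O(1/\epsilon)$ communication rounds, up to an error proportional to $\kappa^2$, where $\kappa=\lambda/(\lambda-\rho)$. We show that the cost is governed by a parameter that can be much smaller, $\chi=\min\{\kappa,N\kappa_\phi\}$, where $\kappa_\phi$ is the condition number of the gating block alone. To leading order, with initial gap $\Delta$, an $\epsilon$-stationary point can be found with $O(\rho\Delta/\epsilon)$ rounds and $O(\sqrt\chi\,\rho\Delta/\epsilon)$ local gradient steps. If the cloud holds $\delta$-similar proxies of the losses, the number of rounds falls to $O(\min\{\rho,\kappa\delta\}\Delta/\epsilon)$, and to $O(\min\{\rho,\chi\delta\}\Delta/\epsilon)$ with unrestricted cloud computation. Lower bounds for zero-respecting methods match both rates involving $\chi$.

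## 1. Introduction

Federated meta-learning lets resource-limited nodes train a common model that each can adapt to its own task. In the MetaGater framework of Lin, Yang, He, Fan and Zhang [1], the model consists of a backbone and a sparsely regularized gating module. Adaptation is a proximal problem with weight $\lambda$. A smaller $\lambda$ permits more adaptation, and the theory allows any $\lambda>\rho$.

Theorem 1 of [1] assumes a bounded domain and local solutions with squared residual at most $\xi_t$ in round $t$. It bounds the smallest squared gradient mapping over $T$ rounds by $O(1/T)$ plus a multiple of $\kappa^2T^{-1}\sum_t\xi_t$. This result and its successors have two limitations.

1. *Every round pays for the conditioning of the local problems.* Even an accelerated local solver uses order $\sqrt\kappa$ steps per round, times a logarithm. This diverges as $\lambda\downarrow\rho$.
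2. *Similar tasks do not reduce the leading communication cost*, although similarity is the reason for meta-learning.

We address both by separating descent from the evaluation of the meta-gradient. Our method decreases a joint objective in the meta-model and the task models. It makes the meta-gradient accurate only once, by slightly moving the final meta-model. Our contributions are as follows.

(1) We reduce the amortized local work per round to $O(\sqrt\chi)$. Without a regularizer this is $O(\sqrt{\min\{N,\kappa\}})$, which stays bounded as $\lambda\downarrow\rho$. The main device is a recombination step that converts a slow local solve into a large decrease of the objective.

(2) We reduce the number of rounds by a factor of order $\rho/(\kappa\delta)$ when proxies with $\kappa\delta\le\rho$ are available. Neither result needs a bounded domain or second derivatives.

(3) We prove lower bounds for both resources. In the table, each entry multiplies $\Delta/\epsilon$, and additive lower-order terms are omitted.

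| | Rounds | Gradient steps |
|---|---|---|
| Inexact proximal gradient, accelerated local solver | $\rho$ | $\sqrt\kappa\,\rho\cdot\log$ |
| Theorem 1(a) | $\rho$ | $\sqrt\chi\,\rho$ |
| Theorem 1(b) | $\min\{\rho,\kappa\delta\}$ | $\sqrt\kappa\,\rho$ |
| Theorem 1(c) | $\min\{\rho,\chi\delta\}$ | unrestricted |
| Lower bounds, Theorem 2 | $\min\{\rho,\chi\delta\}$ | $\sqrt\chi\,\rho$ |

## 2. Related Work

**Meta-learning with Moreau envelopes.** The formulation goes back to [2, 3], and [1] treats its composite version with the method of Ghadimi and Lan [4]. The closest later analysis is by Mishchenko, Hanzely and Richtárik [5, Theorem 6]. It assumes $\lambda\ge4\rho$ and no regularizer, and needs $O(\log(1/\epsilon))$ local steps per round. Optimal methods for strongly convex losses appear in [6]. Our last phase builds on the observation in [5] that an inexact proximal point is exact for a shifted center. We need one shift that serves all nodes, which we obtain by an argument of Brøndsted–Rockafellar type [7].

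**Similarity.** Gradient-corrected surrogates are a standard way to exploit Hessian similarity [8, 9], and we borrow them. For ordinary nonconvex federated learning, $O(\delta\Delta/\epsilon)$ rounds suffice [10]. Similar losses need not have similar envelopes, however. Passing from stationarity of the joint objective to stationarity of the envelopes by the usual error bound loses a factor $\kappa^2$. We reduce this factor to $\kappa$ or $\chi$.

**Lower bounds.** The order $1/\epsilon$ is optimal for smooth nonconvex problems [11]. Our construction uses zero-chains [11], the splitting of a chain among nodes [12], and the quadratic inner chains that give a factor $\sqrt\kappa$ in minimax optimization [13, 14]. To our knowledge, the saturation of this factor at $\sqrt{N\kappa_\phi}$ is new.

## 3. Methodology

### 3.1 Problem formulation

Write $w=(\phi,\theta)$ for the gating and backbone parameters. Either block may be empty, and subscripts $\phi,\theta$ denote blocks of a vector. The problem is

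$$
\min_w F(w)=H(\phi)+G(w),\qquad G(w)=\frac1N\sum_{i=1}^N\min_{x}f_{i,w}(x),
$$

where $f_{i,w}(x)=L_i(x)+\frac\lambda2\|x-w\|^2$. For a tuple $u=(u_1,\dots,u_N)$, put

$$
\bar u=\frac1N\sum_iu_i,\qquad \|u\|_N^2=\frac1N\sum_i\|u_i\|^2,\qquad f_w(u)=\frac1N\sum_if_{i,w}(u_i).
$$

The joint objective is $\Phi(w,u)=H(\phi)+f_w(u)\ge F(w)$.

As in [1], stationarity is measured by the gradient mapping

$$
\mathcal Q(w,g,\beta)=\beta^{-1}\big(w-\operatorname{prox}_{\beta H}(w-\beta g)\big).
$$

In a *round*, the cloud sends $O(1)$ vectors to each node, and each node computes and replies with $O(1)$ vectors. A *step* is one parallel evaluation of the gradients and values of the $N$ losses, or of the $N$ proxies $\widehat L_i$ held by the cloud. The parameters $\rho,\delta,\kappa,\chi$ are specified in Section 4.

### 3.2 Descent with recombination

For a pair $(w,y)$, define

$$
g(y)=\frac1N\sum_i\nabla L_i(y_i),\qquad w^+=\operatorname{prox}_{H/(2\rho)}\Big(w-\frac{g(y)}{2\rho}\Big).
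$$

Let $K_j=2^j\lceil40\sqrt\chi\rceil$, and let $J\ge0$ be the least index with $K_J^2\ge24\kappa$. Fix a threshold $\eta>0$.

**Algorithm 1 (descent from $(w,y)$).** Each stage proceeds as follows.

1. If $\rho\|w^+-w\|^2\ge\eta$, add $w^+-w$ to $w$ and to every $y_i$. Start a new stage.
2. Each node starts the accelerated gradient method on $f_{i,w}$ from $y_i$, with smoothness constant $3\lambda$. Let $z^j$ be the tuple after $K_j$ steps. If $f_w(y)-f_w(z^0)\ge\eta$, set $y\leftarrow z^0$ and start a new stage.
3. For $j=1,\dots,J$, continue the runs and put $v=z^j-y$. If $\lambda\|v_\theta\|_N^2\ge2^{j+3}N\eta$, recombine as follows and start a new stage.
   - Set $s=(\bar y+\bar v/2)_\theta-\theta$.
   - For $i=1,\dots,N$, add $\pm v_{i,\theta}/(2N)$ to $s$, choosing the sign that has nonnegative inner product with the current $s$. If the sign is positive, replace $y_i$ by $z_i^j$.
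   - Set $\theta\leftarrow\bar y_\theta$.
4. If all tests fail, return $(w,y)$.

The idea behind line 3 is that progress found late in an accelerated run must lie far from its starting point. The nodes then have two distant choices of task model, neither worse than the current one. A suitable selection moves their average, and updating the backbone gains enough to pay for the long run.

### 3.3 Proxies and recentering

Given $\nabla L_i(u_i)$, the cloud can form, up to an irrelevant constant, the surrogate $\widetilde L_i=L_i+h_i$, where

$$
h_i(x)=d_i(x)-d_i(u_i)-\langle\nabla d_i(u_i),x-u_i\rangle+\delta\|x-u_i\|^2,\qquad d_i=\widehat L_i-L_i. \tag{1}
$$

Tildes denote objectives built from these losses. The full method has three variants. Set $k=\kappa$ in variant (b) and $k=\chi$ in variant (c).

**Algorithm 2.** Let $\eta=\epsilon/(32400\rho)$.

1. Set $w=w_0$. By local computation, find $u$ with $f_w(u)-G(w)\le\eta$.
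2. In variant (a), or if $72k\delta>\rho$, obtain $(w,y)$ by running Algorithm 1 from $(w,u)$ with the nodes. Otherwise repeat the following pass.
   - Use one round to form the surrogates at $u$.
   - In variant (b), obtain $(w,y)$ by running Algorithm 1 from $(w,u)$ on the surrogates, inside the cloud. In variant (c), let $(w,y)$ minimize $\widetilde\Phi$ globally.
   - Stop if $\delta^2\|y-u\|_N^2\le\rho\eta/k$. Otherwise set $u\leftarrow y$.
3. Starting at $y$, run the restarted accelerated method on
$$P(z)=f_w(z)+\tfrac\lambda2\|\bar z-\bar y\|^2$$
for enough steps to reduce its gap by a factor $50\kappa^3$. Output $\hat w=w+\bar y-\bar z$.

## 4. Theoretical Analysis

**Assumption 1.** Each $L_i$ has a $\rho$-Lipschitz gradient, and $\lambda>\rho>0$.

**Assumption 2.** $H$ is proper, closed and convex, and $F(w_0)-\inf F\le\Delta<\infty$.

Two further parameters describe an instance.

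- Let $\rho_\phi\in[0,\rho]$ be such that $L_i(\phi,\theta)+\frac{\rho_\phi}2\|\phi\|^2$ is convex in $\phi$ for all $i$ and $\theta$.
- Let $\delta\in(0,\rho]$ be such that each $\widehat L_i-L_i$ has a $\delta$-Lipschitz gradient.

Neither restricts the problem, since $\rho_\phi=\delta=\rho$ and $\widehat L_i=0$ are always valid. If $H=0$, we may put all coordinates in $\theta$ and take $\rho_\phi=0$. The usual notion of task similarity is the case $\widehat L_i=L_1$, with node 1 acting as the cloud. Define

$$
\kappa=\frac\lambda{\lambda-\rho},\qquad \kappa_\phi=\frac\lambda{\lambda-\rho_\phi},\qquad \chi=\min\{\kappa,N\kappa_\phi\}.
$$

We say that $f$ has *curvature in $[a,b]$* if $f-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-f$ are convex. The first lemma is standard.

**Lemma 1.** *$G$ has curvature in $[-\kappa\rho,\ell]$, where $\ell=\lambda\rho/(\lambda+\rho)$. If $z$ minimizes $f_w$, then $\nabla G(w)=\lambda(w-\bar z)=g(z)$.*

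The lower endpoint is attained by $L_i=-\frac\rho2\|\cdot\|^2$. Thus $\ell$, which [1] uses as a smoothness constant, bounds only the upper curvature.

**Definition 1.** A point $w$ is *$\epsilon$-stationary* if $\|\mathcal Q(w,\nabla G(w),1/(2\rho))\|^2\le\epsilon$. A pair $(w,y)$ is a *$\gamma$-certificate* if

$$
f_w(y)-G(w)\le\gamma\qquad\text{and}\qquad\rho\|w^+-w\|^2\le\gamma.
$$

The norm of $\mathcal Q$ is nonincreasing in $\beta$ [15, Theorem 10.9]. Our guarantee therefore holds for every $\beta\ge1/(2\rho)$, including the value $1/(2\ell)$ that yields the constants in [1].

The next three lemmas show how certificates are found and used. The first allows upper curvature $2\rho$ so that it also applies to the surrogates.

**Lemma 2.** *Suppose the losses have curvature in $[-\rho,2\rho]$ and satisfy the condition defining $\rho_\phi$. If $\Phi$ is bounded below, Algorithm 1 returns an $8\eta$-certificate. If it decreases $\Phi$ by $D$, it uses $O(D/\eta+\log2\kappa)$ rounds and $O(\sqrt\chi\,D/\eta+\sqrt\kappa)$ steps.*

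**Lemma 3.** *If $72k\delta\le\rho$, the loop in Algorithm 2 ends within $1+2k\delta(\Delta+\eta)/(\rho\eta)$ passes. It returns a $108\eta$-certificate for the true losses.*

**Lemma 4.** *From a $\gamma$-certificate, line 3 of Algorithm 2 produces a $300\rho\gamma$-stationary point in $O(\sqrt\kappa\log2\kappa)$ rounds and steps.*

Let $\zeta^2=N^{-1}\sum_i\|\nabla L_i(w_0)\|^2$, and put

$$
R_0=\sqrt\kappa\log2\kappa,\qquad S_0=\sqrt\kappa\log(2\kappa+\kappa\zeta^2/\epsilon).
$$

All hidden constants below are absolute.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 2 outputs an $\epsilon$-stationary point, at the following costs.*

*(a) Without proxies, it uses*
$$O(\rho\Delta/\epsilon+R_0)\ \text{rounds},\qquad O(\sqrt\chi\,\rho\Delta/\epsilon+S_0)\ \text{steps}.$$

*(b) With proxies, it uses*
$$O(\min\{\rho,\kappa\delta\}\Delta/\epsilon+R_0)\ \text{rounds},\qquad O(\sqrt\kappa\,\rho\Delta/\epsilon+S_0)\ \text{steps}.$$

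*(c) With global minimization of the surrogates, it uses*
$$O(\min\{\rho,\chi\delta\}\Delta/\epsilon+R_0)\ \text{rounds}.$$

Unlike Theorem 1 of [1], this guarantee concerns the returned point and has no residual error term. It also gives a distance-based bound. By Lemma 1, one exact proximal gradient step of size $1/\rho$ from any $w$ reaches a gap of at most $\kappa\rho\|w-w^*\|^2$, for any minimizer $w^*$.

For the lower bounds, call a method *zero-respecting* if it starts at $0$ and each party's queries, messages and output use only coordinates that it has seen nonzero in a gradient or a message. Node $i$ may evaluate $L_i$, and every party may evaluate all proxies.

**Theorem 2.** *There is an absolute $c_0>0$ with the following property. Fix $N\ge5$, any $\lambda,\rho,\rho_\phi,\delta,\Delta$ as above, and $0<\epsilon\le c_0\min\{\rho,\chi\delta\}\Delta$. For each bound below, there is an instance on which every zero-respecting method that outputs an $\epsilon$-stationary point needs*

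*(i) $\Omega(\sqrt\chi\,\rho\Delta/\epsilon)$ steps, however many rounds it uses;*

*(ii) $\Omega(\min\{\rho,\chi\delta\}\Delta/\epsilon)$ rounds, however many steps it uses.*

*The losses are $C^2$. The regularizer is zero or a multiple of the $\ell_1$-norm restricted to a cube, and it is zero if $\rho_\phi=0$.*

Thus variant (a) has the optimal leading term in steps, and also in rounds when $\delta=\rho$. Variant (b) is optimal in both resources whenever $\chi=\kappa$, which includes the general case $\rho_\phi=\rho$.

## 5. Conclusion

The leading costs of regularized federated meta-learning are $\sqrt\chi\,\rho\Delta/\epsilon$ parallel gradient steps and $\min\{\rho,\chi\delta\}\Delta/\epsilon$ rounds. Our lower bounds concern zero-respecting methods with $N\ge5$ and allow a separate proxy for each node. We have not shown that the additive terms $R_0$ and $S_0$ are optimal. When $\chi\ll\kappa$, it remains open whether the round complexity of variant (c) is attainable with polynomial computation.

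# Appendix

## A. Auxiliary Lemmas

**Lemma 5** ([16]). *Let $f$ be convex and $\Lambda$-smooth. After $K$ accelerated gradient steps from $y$, the iterate $z$ satisfies*

$$f(z)\le f(x)+2\Lambda\|x-y\|^2/K^2\qquad\text{for every }x.$$

This is Theorem 4.4 of [16], whose proof does not use optimality of the comparison point. If $f$ is also $\sigma$-strongly convex, the gap is multiplied by at most $4\Lambda/(\sigma K^2)$. Restarting therefore halves it every $O(\sqrt{\Lambda/\sigma})$ steps.

Under the hypotheses of Lemma 2, $f_w$ is $3\lambda$-smooth and $(\lambda/\kappa)$-strongly convex in $\|\cdot\|_N$. It is $(\lambda/\kappa_\phi)$-strongly convex in the gating blocks.

**Lemma 6.** *Under those hypotheses, for any tuples $y$ and $z=y+v$,*

$$
f_w(y+v/2)\le\frac{f_w(y)+f_w(z)}2-\frac{\lambda\|v\|_N^2}{16\kappa_\phi}+\frac\lambda2\|v_\theta\|_N^2.
$$

*Proof.* Put $x=y+v/2$ and $B(p)=f_w(x+p)-f_w(x)-\langle\nabla f_w(x),p\rangle_N$. Padding blocks with zeros, convexity gives $2B(p_\phi/2)\le B(p)+B(-p_\theta)$. Since $\kappa_\phi\ge1$,

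$$
B(p)\ge\frac{\lambda\|p_\phi\|_N^2}{4\kappa_\phi}-\frac{3\lambda}2\|p_\theta\|_N^2\ge\frac{\lambda\|p\|_N^2}{4\kappa_\phi}-2\lambda\|p_\theta\|_N^2.
$$

Average this over $p=\pm v/2$. ∎

## B. Proof of Lemma 1

The function $\psi_i=L_i+\frac\lambda2\|\cdot\|^2$ has curvature in $[\lambda-\rho,\lambda+\rho]$. Its conjugate therefore has curvature in $[(\lambda+\rho)^{-1},(\lambda-\rho)^{-1}]$. Both claims follow from

$$\min_xf_{i,w}(x)=\tfrac\lambda2\|w\|^2-\psi_i^*(\lambda w)\tag{2}$$

and $z_i=\nabla\psi_i^*(\lambda w)$. ∎

## C. Proof of Lemma 2

**Stages in which a test succeeds.** Shifting $w$ and every $y_i$ by $p$ changes $\Phi$ by at most

$$H(\phi+p_\phi)-H(\phi)+\langle g(y),p\rangle+\rho\|p\|^2.$$

This function is $2\rho$-strongly convex, vanishes at $0$, and is minimized at $w^+-w$. Line 1 therefore gains at least $\rho\|w^+-w\|^2\ge\eta$. Line 2 gains at least $\eta$ by its test.

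In line 3, Lemma 5 with $x=y_i$ gives $f_{i,w}(z_i^j)\le f_{i,w}(y_i)$ for every $i$. The selection thus does not increase $\Phi$. After it, $s=\bar y_\theta-\theta$, and the sign rule ensures

$$\|s\|^2\ge\sum_i\frac{\|v_{i,\theta}\|^2}{4N^2}=\frac{\|v_\theta\|_N^2}{4N}.$$

Since $H$ does not depend on $\theta$, updating $\theta$ gains $\frac\lambda2\|s\|^2\ge2^j\eta$.

A stage ending at level $j\ge0$ therefore gains at least $2^j\eta$, using $O(j+1)$ rounds and $O(2^j\sqrt\chi)$ steps. In particular, the algorithm terminates. The last stage uses $O(\log2\kappa)$ rounds and $O(\sqrt\kappa)$ steps. Summing proves the cost bounds.

**The last stage.** Put $D_j=f_w(y)-f_w(z^j)\ge0$, so that $D_0<\eta$. We claim that $D_J\le4\eta$.

This is immediate if $J=0$. Otherwise $\chi=N\kappa_\phi$, and $K_j^2\ge1600\cdot4^jN\kappa_\phi$. For $j<J$, let $v=z^{j+1}-y$. Lemma 5 with comparison point $z^{j+1}$ gives

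$$D_{j+1}-D_j\le6\lambda\|v\|_N^2/K_j^2.\tag{3}$$

With comparison point $y+v/2$, Lemmas 5 and 6 give

$$
-D_j\le-\frac{\lambda\|v\|_N^2}{16\kappa_\phi}+\frac\lambda2\|v_\theta\|_N^2+\frac{3\lambda\|v\|_N^2}{2K_j^2}.
$$

We have $K_j^2\ge48\kappa_\phi$, and the test at level $j+1$ failed. Hence

$$\frac{\lambda\|v\|_N^2}{32\kappa_\phi}\le D_j+2^{j+3}N\eta.$$

Substituting in (3) yields

$$D_{j+1}\le(1+4^{-j}/8)D_j+2^{-j}\eta.$$

It follows that $D_J\le3e^{1/6}\eta\le4\eta$.

Finally, let $\Gamma=f_w(y)-G(w)$. Lemma 5 and strong convexity give $\Gamma-D_J\le12\kappa\Gamma/K_J^2\le\Gamma/2$. Thus $\Gamma\le8\eta$. The failed test in line 1 supplies the other condition of the certificate. ∎

## D. Proof of Lemma 3

Each $h_i$ in (1) has curvature in $[\delta,3\delta]$ and has minimum $0$ at $u_i$. Since $3\delta\le\rho$, Lemma 2 applies to the surrogates. Moreover,

$$\widetilde\Phi(w,y)\ge\Phi(w,y)+\tfrac\delta2\|y-u\|_N^2,\tag{4}$$

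with equality at $y=u$.

By (4), $y$ is bounded on sublevel sets of $\widetilde\Phi$. So is $w$, because $H$ has an affine minorant. The minimizer in variant (c) therefore exists.

A pass does not increase $\widetilde\Phi$. By (4), each nonfinal pass decreases $\Phi$ by at least $\rho\eta/(2k\delta)$. Initially $\Phi-\inf F\le\Delta+\eta$, which bounds the number of passes.

Consider the final pass, and write $h(y)=N^{-1}\sum_ih_i(y_i)$. The stopping rule gives $\|\nabla h(y)\|_N\le3\sqrt{\rho\eta/k}$. The surrogate step $w^+-w$ has length at most $\sqrt{\eta/\rho}$: in variant (b) its test failed, and in variant (c) it is zero. By nonexpansiveness of the proximal map, the true step satisfies

$$\rho\|w^+-w\|^2\le(1+3/2)^2\eta.$$

Let $z$ minimize $f_w$, and put $v=z-y$ and $\Gamma=f_w(y)-f_w(z)$. Smoothness of $h$ gives

$$
\Gamma\le\widetilde f_w(y)-\widetilde f_w(z)+3\sqrt{\rho\eta/k}\,\|v\|_N+\tfrac32\delta\|v\|_N^2.\tag{5}
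$$

**Variant (b).** The first difference is at most $8\eta$, and $\|v\|_N^2\le2\kappa\Gamma/\rho$. Therefore

$$\Gamma\le8\eta+3\sqrt{2\eta\Gamma}+\Gamma/4\le26\eta+\Gamma/2,$$

so $\Gamma\le52\eta$.

**Variant (c).** Global optimality implies that $y$ minimizes $\widetilde f_w$ and that $\theta=\bar y_\theta$. Replace only $y_i$ by $z_i$, and move $\theta$ to the new average. This cannot decrease $\widetilde\Phi$, so

$$\widetilde f_{i,w}(z_i)-\widetilde f_{i,w}(y_i)\ge\frac{\lambda\|v_{i,\theta}\|^2}{2N}.$$

Put $E=\widetilde f_w(z)-\widetilde f_w(y)$. Averaging gives $\frac\lambda2\|v_\theta\|_N^2\le NE$. Lemma 6 and $\widetilde f_w(y+v/2)\ge\widetilde f_w(y)$ then give

$$\frac{\lambda\|v\|_N^2}{16\kappa_\phi}\le(N+\tfrac12)E.$$

Together with strong convexity, this shows $E\ge\rho\|v\|_N^2/(24\chi)$. Using $72\chi\delta\le\rho$ in (5), we obtain

$$
\Gamma\le3\sqrt{\rho\eta/\chi}\,\|v\|_N-\frac{\rho\|v\|_N^2}{48\chi}\le108\eta.\qquad∎
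$$

## E. Proof of Lemma 4

Let $z^*$ minimize $P$, and put $r=\bar y-\bar z^*$. Since $f_w\ge G(w)$ and $P(y)\le G(w)+\gamma$,

$$
P(y)-P(z^*)\le\gamma,\qquad\|r\|^2\le\frac{2\gamma}\lambda,\qquad\|y-z^*\|_N^2\le\frac{2\gamma}{\lambda-\rho}.
$$

The optimality conditions read $\nabla L_i(z_i^*)+\lambda(z_i^*-w-r)=0$. Thus $z^*$ solves all local problems exactly at the common center $w+r$.

If $\lambda>2\rho$, Lemma 1 gives

$$\|\nabla G(w+r)-g(y)\|\le\rho\|z^*-y\|_N\le\sqrt{2\rho\gamma}.$$

If $\lambda\le2\rho$, use instead the identity

$$\nabla G(w+r)-g(y)=2\lambda r-\frac1N\sum_i\nabla f_{i,w}(y_i).$$

By smoothness and the gap bound, its norm is at most $(\sqrt8+\sqrt6)\sqrt{\lambda\gamma}\le8\sqrt{\rho\gamma}$.

The map $\mathcal Q(w,g,1/(2\rho))$ is $4\rho$-Lipschitz in $w$ and $1$-Lipschitz in $g$. Its norm at $(w,g(y))$ is at most $2\sqrt{\rho\gamma}$. The true gradient mapping at $w+r$ therefore has norm at most

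$$(2+4\sqrt2+8)\sqrt{\rho\gamma}\le16\sqrt{\rho\gamma}.$$

The computed tuple satisfies $P(z)-P(z^*)\le\gamma/(50\kappa^3)$. By strong convexity, $\|\hat w-w-r\|\le\sqrt{\gamma/\rho}/(5\kappa)$. Lemma 1 shows that the true gradient mapping is $5\kappa\rho$-Lipschitz, so its norm at $\hat w$ is at most $17\sqrt{\rho\gamma}$.

Finally, $P$ has condition number $O(\kappa)$, and one gradient of $P$ costs one step and $O(1)$ rounds. Lemma 5 gives the stated cost. ∎

## F. Proof of Theorem 1

At $u_i=w_0$, the local gap is at most $\kappa\zeta^2/(2\lambda)$. By Lemma 5, line 1 of Algorithm 2 takes $O(S_0)$ steps. Afterwards $\Phi-\inf F\le\Delta+\eta$.

By Lemmas 2 and 3, line 2 returns a $108\eta$-certificate. Since $300\rho\cdot108\eta=\epsilon$, Lemma 4 makes the output $\epsilon$-stationary at an additional cost of $O(R_0)$.

If Algorithm 1 is run with the nodes, Lemma 2 gives the bounds in (a). These also imply (b) and (c) when $72k\delta>\rho$.

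Otherwise, Lemma 3 gives $O(1+k\delta\Delta/\epsilon)$ passes of one round each. In variant (b), inequality (4) shows that the decreases of the successive surrogates sum to at most $\Delta+\eta$. Lemma 2 then bounds the steps in line 2 by

$$O\big(\sqrt\chi\,\rho\Delta/\epsilon+\sqrt\kappa\,(1+\kappa\delta\Delta/\epsilon)\big).$$

Since $\kappa\delta\le\rho$, this proves (b). ∎

## G. Proof of Theorem 2

Rescale so that $\rho=1$. Put

$$
c=\sqrt{\rho_\phi},\qquad s=\sqrt{1-\rho_\phi},\qquad\mu=\max\{2(\lambda-1),\,320s^2/N\}.
$$

If $\mu>1/32$, then $\chi=O(1)$. If $\mu\le1/32$, then $\lambda\le2$ and $\mu\le640/\chi$.

### G.1 Links

A *link* is a quadratic form $q(\xi,z)$ on $\mathbb R^2\times\mathbb R^n$. Define the symmetric matrix $B$ and the strength $b=B_{12}$ by

$$\min_z\{q(\xi,z)+\tfrac\lambda2\|z\|^2\}=-\tfrac12\xi^\top B\xi.$$

If $\mu>1/32$, take $n=0$ and $q=-b\xi_1\xi_2$. Use $b=10^{-3}$ for (i) and $b=10^{-3}\delta$ for (ii).

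If $\mu\le1/32$, take

$$
q(\xi,z)=\tfrac12z^\top(M-\lambda I)z-\alpha(\xi_1z_1+\xi_2z_n)+\tfrac\nu2\|\xi\|^2.
$$

Then $B=\alpha^2E^\top M^{-1}E-\nu I$, where $E=[e_1,e_n]$. The parameters are as follows.

*For (i),* let $A$ be the Laplacian of the path on $n=\lfloor(8\mu)^{-1/2}\rfloor\ge2$ vertices, and set

$$M=(A+n^{-2}I)/8,\qquad\alpha^2=10^{-3}/(12n),\qquad\nu=0.$$

The vector $p=(A+n^{-2}I)^{-1}e_1$ is nonnegative by the maximum principle. Summing its equations gives $\sum_jp_j=n^2$ and

$$p_j-p_{j+1}=1-n^{-2}\sum_{l\le j}p_l\in[0,1].$$

Hence $n/2\le p_n\le p_1\le3n/2$. All entries of $B$ lie in $[10^{-3}/3,10^{-3}]$.

*For (ii),* let $n=2$ and $d=\min\{\delta,\mu\}$, and set

$$
M=\begin{pmatrix}2\mu&-d\\-d&2\mu\end{pmatrix},\qquad\alpha^2=10^{-3}\mu,\qquad\nu=\frac{\alpha^2}{2\mu}.
$$

Then $b=\alpha^2d/(4\mu^2-d^2)$, and both diagonal entries of $B$ equal $bd/(2\mu)$.

In every case, $b\le10^{-3}$ and the entries of $B$ lie in $[0,3b]$. Also,

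$$
\text{(i)}\ \ b=\Omega(1),\ n+1=\Omega(\sqrt\chi);\qquad\text{(ii)}\ \ b=\Omega(\min\{1,\chi\delta\}).\tag{6}
$$

For $n>0$ we have $\mu I\preceq M\preceq I$ and $\alpha^2EE^\top\preceq M/2$. Young's inequality gives

$$
-\tfrac12\|\xi\|^2+\big(\tfrac\mu4-\tfrac\lambda2\big)\|z\|^2\le q(\xi,z)\le\tfrac12(\|\xi\|^2+\|z\|^2).\tag{7}
$$

Since $\mu\ge2(\lambda-1)$, every link is $1$-smooth.

The envelope $e$ of $q$ with weight $\lambda$ is a quadratic form. The definition of $B$ and the left side of (7) give

$$
e(\xi,0)=-\tfrac12\xi^\top B(I-B/\lambda)^{-1}\xi,\qquad e(0,z)\ge-4\|z\|^2/\mu.\tag{8}
$$

By its power series, $B(I-B/\lambda)^{-1}$ is entrywise nonnegative. Its off-diagonal entries are at least $b$, and its row sums are at most $5b$.

### G.2 The losses

Take shared backbone coordinates $x_1,\dots,x_T$. Assign the links $(x_t,x_{t+1})$ with odd $t$ to each of $\lfloor N/5\rfloor$ pairs of nodes. Assign those with even $t$ to each of another $\lfloor N/5\rfloor$ pairs.

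Each pair has a private vector $z^t=c\phi^t+s\vartheta^t$ for each of its links. Here $\phi^t$ and $\vartheta^t$ consist of new gating and backbone coordinates, respectively. The two losses of the pair are

$$\sum_tq\big((x_t,x_{t+1}),z^t\big)\qquad\text{and}\qquad\sum_tq\big((x_t,x_{t+1}),-z^t\big).$$

The summands use disjoint coordinates and $c^2+s^2=1$, so these losses are $1$-smooth. Their curvature in $\phi$ is at least $-c^2=-\rho_\phi$. In the sum of their envelopes, all cross terms between $x$ and $z$ cancel.

Let $b'=2\lfloor N/5\rfloor b/N\in[b/5,2b/5]$ and $a=40b'$. Choose a $C^2$ function $V$ such that

$$
0\le V''\le1,\qquad V=0\text{ on }[0,1],\qquad|V'(x)|\ge\operatorname{dist}(x,[0,1])-\tfrac1{160}.
$$

The remaining nodes form a fraction $\omega\ge1/5$ of all nodes. Give each the loss $\frac12\|\vartheta\|^2$ plus a separable function of $x$ whose envelope is

$$\omega^{-1}\Big(a\sum_tV(x_t)-b'x_1\Big).$$

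Such a function exists by inverting (2), because the prescribed curvature lies in $[0,5a]\subset[0,\ell]$. It is $C^2$, convex and $1$-smooth. Its gradient at $0$ is supported on $x_1$.

We obtain $G=G_1(x)+G_2(\phi,\vartheta)$, where

$$G_1(x)=a\sum_tV(x_t)-b'x_1-\tfrac12x^\top Wx.$$

Here $W$ is symmetric and entrywise nonnegative, $W_{t,t+1}\ge b'$, and its row sums are at most $a/4$. By (8) and $\ell\ge1/2$,

$$
G_2\ge\frac{\|\vartheta\|^2}{20}-\frac{16}{N\mu}\big(c^2\|\phi\|^2+s^2\|\vartheta\|^2\big)\ge-\frac{16c^2}{N\mu}\|\phi\|^2.
$$

Let $H=16\|\phi\|_1/(N\mu)$ on $\|\phi\|_\infty\le1$, and $H=+\infty$ outside. If $c=0$ or $n=0$, omit the gating coordinates and set $H=0$. In all cases $H+G_2\ge0$.

Since $V(x)\ge x^2/4-2$ and $\|W\|\le a/4$, we have $G_1\ge-3aT$. Therefore

$$F(0)-\inf F\le120b'T.\tag{9}$$

### G.3 Stationarity requires the last coordinate

Suppose $\|\nabla G_1(x)\|_\infty\le b'/4$, and let $m=\max\{0,-\min_tx_t\}$. If $m>0$, a smallest coordinate satisfies

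$$a\big(-m+\tfrac1{160}\big)\ge aV'(x_t)\ge-am/4-b'/4.$$

Hence $am/4\le b'/6$ in all cases. If $t=1$ or $x_{t-1}\ge1$, it follows that

$$aV'(x_t)\ge b'-b'/6-b'/4>0,$$

so $x_t>1$. By induction, $x_T>1$.

The $x$-part of the gradient mapping equals $\nabla G_1$. Its norm therefore exceeds $b'/4$ whenever $x_T=0$.

Now replace each loss $L_i$ by $r^2L_i(\cdot/r)$, and likewise $H$, where

$$r=4\sqrt\epsilon/b',\qquad T=\lfloor b'\Delta/(1920\epsilon)\rfloor.$$

Curvatures are unchanged, and by (9) the gap is at most $\Delta$. No point with $x_T=0$ is $\epsilon$-stationary. For small enough $c_0$, we have $T\ge2$.

### G.4 Counting steps and rounds

Arrange the coordinates in levels

$$x_1,\ z^1_1,\dots,z^1_n,\ x_2,\ z^2_1,\dots,\ x_T.$$

The level of $z^t_j$ contains its gating and backbone coordinates for all pairs. Each loss couples only equal or adjacent levels, and all gradients at $0$ are supported on the first level.

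For (i), take $\widehat L_i=L_i$. One step reveals at most one new level, so reaching $x_T$ takes at least $(T-1)(n+1)$ steps.

For (ii), form the proxies by deleting the term $-dz_1z_2$ from every link, or the whole link if $n=0$. Each difference $\widehat L_i-L_i$ is $\delta$-smooth. The deleted terms define $T-1$ cuts between levels. No proxy couples across a cut, and no node's loss couples across two consecutive cuts. At most one new cut is crossed per round, so at least $T-1$ rounds are needed. With (6), this proves both bounds. ∎

The count in (ii) also applies to the global minimization in variant (c). Its surrogate separates at the first uncrossed cut. The proxy links have $B=0$, so the estimates in G.2 make the part beyond that cut nonnegative. The term $\delta\|\cdot\|^2$ in (1) then makes zero its unique minimizer.
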